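\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathscr F}}
\newcommand{\G}{{\mathscr G}}
\newcommand{\CC}{{\mathscr C}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\cont}{{\mathfrak c}}
\newcommand{\VC}{{\mathrm{VC}}}
\newcommand{\DS}{{\mathrm{DS}}}
\newcommand{\ex}{{\mathrm{ex}}}
\newcommand{\non}{{\mathrm{non}}({\mathcal N})}
\newcommand{\cov}{{\mathrm{cov}}({\mathcal N})}
\newcommand{\modd}{\,{\mathrm{mod}}\,}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\begin{frontmatter}

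\title{PAC learnability of function classes under non-atomic measures,\\ and two problems by Pestov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve Vidyasagar's problem on learning under non-atomic measures for classes of functions. Assuming Martin's Axiom (MA), a class of Borel functions with a bounded metric loss is PAC learnable under all non-atomic measures if and only if its exchange dimension modulo countable sets is finite at every scale. The same combinatorial parameter gives the minimax error, up to constant factors and a term of order $1/n$. Regression and classification with arbitrarily many labels are both covered. A criterion was previously known, through the work of Pestov, for concept classes. Uniform convergence is unavailable in our setting, and the learning rule has to be improper. We also settle two problems left open by Pestov. His criterion is not provable in ZFC even for image admissible Souslin classes; moreover, the learnability of polynomials modulo one under the uniform distribution is independent of ZFC. His conjecture that learnable classes are those with a core of finite VC dimension holds under MA, with no loss in dimension, but it too is independent of ZFC.
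\end{abstract}

\end{frontmatter}

\section{Introduction}

Distribution-free PAC learnability has a combinatorial description in each of the basic settings of supervised learning, subject to measurability conditions. The relevant parameter is the VC dimension for concepts \cite{BEHW}, the DS dimension for many labels \cite{DS,BCDMY}, and the one-inclusion dimension for regression \cite{AHKKV}. Vidyasagar (\cite{V}, Problem 12.8) asked for a description of learnability under the family $P_{na}(\Omega)$ of all non-atomic probability measures on the domain $\Omega$.

For concept classes an answer was given by Pestov \cite{P}. Let $\VC(\CC\modd\omega_1)$ be the supremum of all $n$ for which there are $n$ uncountable sets on which the members of $\CC$ realize all $2^n$ patterns of constant values. Under Martin's Axiom, $\CC$ is learnable under $P_{na}(\Omega)$ exactly when this number is finite. For function classes Pestov obtained a sufficient condition, in terms of fat shattering, and showed that it is not necessary. Our main purpose is to give a necessary and sufficient one.

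An example shows the nature of the problem. Let $\F_{\rm pol}$ consist of the fractional parts $x\mapsto\{p(x)\}$, $x\in[0,1]$, of real polynomials of all degrees. On a finite set this class realizes every labelling with values in $[0,1)$, so the distribution-free algorithms are of no use. Yet two different members agree at only finitely many points, and each countable subclass is learned from a single example once a countable subset of the domain is discarded. In general, each countable subclass may come with its own exceptional set and its own learning rule. The task is to assemble these rules into one.

Let the labels form a standard Borel space $Y$, and let the loss be a Borel pseudometric $\rho\colon Y^2\to[0,1]$. The main cases are $\rho(y,y')=\abs{y-y'}$ on $[0,1]$ and the zero-one loss. Call uncountable Borel subsets of $\Omega$ {\em clusters}. An {\em $n$-exchange} in a function class $\F$ consists of clusters $A_1,\ldots,A_n$, a non-empty finite family $(f_v)_{v\in V}$ of members of $\F$, and permutations $\tau_1,\ldots,\tau_n$ of $V$ such that
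\begin{equation}\label{eq:exchange}
f_{\tau_iv}=f_v\ \mbox{ on }A_j\ \mbox{ whenever }j\neq i.
\end{equation}
Both clusters and functions may be repeated. The {\em gap} of the exchange is
\begin{equation}\label{eq:gap}
\frac1{n\abs V}\sum_{i=1}^n\sum_{v\in V}\gamma_{i,v},\qquad\mbox{where}\quad
\gamma_{i,v}=\inf_{x\in A_i}\rho\bigl(f_v(x),f_{\tau_iv}(x)\bigr).
\end{equation}
For instance, $n$ shattered clusters give an exchange of gap one, with $V=\{0,1\}^n$ and $\tau_i$ flipping the $i$-th bit. Let $\theta_n=\theta_n(\F)$ be the supremum of the gaps of all $n$-exchanges. The {\em exchange dimension modulo countable sets} at scale $\e$ is
\[\ex_\e(\F\modd\omega_1)=\sup\{n\colon\theta_n>\e\}\qquad(\sup\emptyset=0).\]

For the zero-one loss a simpler parameter will do. Let $\DS(\F\modd\omega_1)$ be the supremum of all $n$ for which there are clusters $A_1,\ldots,A_n$ and a non-empty finite $G\subseteq\F$ with the following property: for each $g\in G$ and each $i$, some $g'\in G$ differs from $g$ at every point of $A_i$ and equals $g$ on all $A_j$, $j\ne i$. For a concept class this is $\VC(\CC\modd\omega_1)$.

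We write $R_n$ for the minimax expected error of learning $\F$ from $n$ examples.

\begin{theorem}\label{th:main}
Let $\Omega$ be an uncountable standard Borel space and $\F$ a non-empty class of Borel functions from $\Omega$ to $Y$. Under Martin's Axiom, the following conditions are equivalent.
\begin{enumerate}
\item $\F$ is PAC learnable under $P_{na}(\Omega)$.
\item $\ex_\e(\F\modd\omega_1)<\infty$ for every $\e>0$.
\item Each countable subclass of $\F$ becomes distribution-free PAC learnable after a suitable countable set is removed from $\Omega$.
\item Each countable subclass of $\F$ is PAC learnable under $P_{na}(\Omega)$.
\end{enumerate}
Moreover, for $n\geq4$ and $m=\lfloor n/4\rfloor$,
\begin{equation}\label{eq:rate}
\frac{\theta_{n+1}}{2e}\leq R_n\leq12\,\theta_m+\frac{41}m.
\end{equation}
For the zero-one loss, the conditions are also equivalent to:
\begin{enumerate}
\item[5.] $d=\DS(\F\modd\omega_1)<\infty$.
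\end{enumerate}
In that case the sample complexity is $O\bigl((d+\log(2/\delta))/\e\bigr)$, and $R_n$ is within absolute constant factors of $d/n$ for $n\geq d\geq2$.
\end{theorem}

Nothing is assumed about measurability of $\F$ as a whole. Unlike in \cite{P}, a learning rule may return a function outside $\F$. Without this freedom no criterion of the above kind can exist (Example \ref{ex:cantor}).

The main implication is (2)$\Rightarrow$(1). Pestov well-orders the class and returns its first member consistent with the sample. The success of that rule rests on uniform convergence, which (2) does not provide. We use the first consistent function only for its {\em position} in the well-ordering. The sample is cut into two halves, and each half yields an ordinal. The larger ordinal selects an initial segment of the class, and a learning rule made for this segment is run on the {\em other} half. The segment need not contain the target, but it always contains a function consistent with that half. This is enough.

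The rules for initial segments are built on known ideas: the one-inclusion algorithm \cite{HLW,DS,AHKKV}, its compactness \cite{ADDST}, and the martingale analysis of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. With points in place of clusters, an exchange is a dual form of the orientation problem for a one-inclusion graph. Our contribution is the passage from these finite problems to an arbitrary uncountable class under non-atomic measures.

Of the problems listed at the end of \cite{P}, the one on consistent learnability in ZFC was recently solved in \cite{CFR}. We settle two others. The first asks whether Martin's Axiom can be dropped when the class is image admissible Souslin, as every class with a Borel parametrization is. As usual, $\non$ denotes the least size of a non-null subset of $[0,1]$, and $\cov$ the least number of null sets covering $[0,1]$.

\begin{theorem}\label{th:poly}
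The class $\F_{\rm pol}$, with the absolute loss, is PAC learnable under $P_{na}([0,1])$ if Martin's Axiom holds. If $\non<\cov$, it is not PAC learnable even under Lebesgue measure alone.

In the latter case, the graphs of its members form an image admissible Souslin concept class $\CC$ with $\VC(\CC\modd\omega_1)=1$ for which no $\CC$-valued rule is PAC under non-atomic measures. Thus the main theorem of \cite{P} fails for $\CC$.
\end{theorem}

Undecidable instances of learnability are known in other models, namely for estimating the maximum \cite{BHMSY} and for deterministic proper learning from positive examples \cite{BMM}. The first half of Theorem \ref{th:poly} concerns ordinary regression under a fixed distribution.

For the second problem, call a class $\HH$ a {\em core} of a concept class $\CC$ if each member of $\CC$ differs from a member of $\HH$ by a universal null set, that is, a set which is null for every non-atomic measure. Pestov conjectured that $\CC$ is learnable under non-atomic measures if and only if it has a core of finite VC dimension. Recall that a {\em Sierpi\'nski set} is an uncountable subset of $[0,1]$ which meets every Lebesgue null set in a countable set.

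\begin{theorem}\label{th:core}
Under Martin's Axiom, the least VC dimension of a core of a class $\CC$ of Borel sets equals $\VC(\CC\modd\omega_1)$, and the conjecture is true. If there is a Sierpi\'nski set of cardinality $\aleph_\omega$, the conjecture is false: an explicit class, learnable under non-atomic measures by a proper Borel rule, has no core of finite VC dimension.
\end{theorem}

Adding $\aleph_\omega$ random reals produces such a Sierpi\'nski set (see \cite{BJ}), and its existence implies $\non=\aleph_1<\cov$. So both theorems are independence results.

After fixing the setting, we examine an example which explains the need for improper rules. We then turn bounds on exchanges into prediction strategies for finite classes, and construct the learning rule under Martin's Axiom. Necessity of the criterion and the case of the zero-one loss come next, followed by the sections on polynomials and on cores. The three theorems are assembled at the end.

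\section{The setting}

The spaces $\Omega$ and $Y$ are standard Borel, and $\Omega$ is uncountable. A {\em function class} is a non-empty set $\F$ of Borel maps $\Omega\to Y$; its cardinality is at most $\cont=2^{\aleph_0}$. A {\em hypothesis} is a universally measurable map $h\colon\Omega\to Y$. Measures are Borel probability measures, identified with their completions. We put $[n]=\{1,\ldots,n\}$ and
\[d_\mu(h,f)=\int_\Omega\rho(h(x),f(x))\,d\mu(x).\]

Fix a non-empty family $\PP$ of measures on $\Omega$. A {\em learning rule} $\LL$ assigns a hypothesis to each labelled sample $(\sigma,y)\in\Omega^n\times Y^n$. As in \cite{P}, we require that the error
\begin{equation}\label{eq:error}
\Omega^n\ni\sigma\mapsto d_\mu\bigl(\LL(\sigma,f\res\sigma),f\bigr)
\end{equation}
be $\mu^{\otimes n}$-measurable for all $f\in\F$ and $\mu\in\PP$. The rule is {\em proper} if its values lie in $\F$. It is {\em PAC under $\PP$} if its error tends to zero in probability, uniformly in $f\in\F$ and $\mu\in\PP$. The class is {\em PAC learnable} if such a rule exists. Put
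\[R_n=\inf_{\LL}\ \sup_{f\in\F,\,\mu\in\PP}\ \E_{\sigma\sim\mu^{\otimes n}}\,d_\mu\bigl(\LL(\sigma,f\res\sigma),f\bigr).\]
Since the loss is bounded, $\F$ is PAC learnable if and only if $R_n\to0$.

We will prove (\ref{eq:rate}) for every family $\PP$ which is {\em closed under mixing and conditioning}. This means that $\PP$ contains the average of any finitely many of its members, and contains $\mu(\,\cdot\mid A)$ whenever $\mu\in\PP$ and $A$ is a Borel set with $\mu(A)>0$. A Borel set is {\em negligible} if it is null for all $\mu\in\PP$, and is a {\em cluster} otherwise. Every cluster carries a member of $\PP$. Exchanges and the numbers $\theta_n$ are defined by (\ref{eq:exchange}) and (\ref{eq:gap}) with this meaning of a cluster. Such a family $\PP$ is fixed throughout Sections \ref{s:budget}--\ref{s:necessary}.

The family $P_{na}(\Omega)$ is of this kind, and its clusters are the uncountable Borel sets (\cite{P}, Lemma 7.1). So is the family of all measures vanishing on each member of a given collection of Borel sets.

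\section{Revisiting an example of Daniely and Shalev-Shwartz}

The following is a non-atomic version of an example from \cite{DS}.

\begin{example}\label{ex:cantor}
Let $\Omega=[0,1)$, with the absolute loss. For each $k$, divide $\Omega$ into $2k$ equal intervals. For each union $A$ of $k$ of them put $f_{k,A}=c_{k,A}\chi_A$, where the constants $c_{k,A}\in[1/2,1]$ are pairwise distinct. Let $\F$ consist of all these functions.

The class $\F\cup\{0\}$ has a proper distribution-free PAC rule. A non-zero label identifies the target, and if all labels are zero the rule returns $0$. The error exceeds $\e$ with probability at most $(1-\e)^n$.

The class $\F$ has no proper PAC rule under non-atomic measures. Given $n$, let $k>n$, choose $A$ uniformly at random, and let $\mu$ be uniform on $\Omega\setminus A$. Almost surely $f_{k,A}$ labels the whole sample with zeros. Conditionally on the sample, each interval lies outside $A$ with probability at least $(k-n)/2k$. A member of $\F$ is at least $1/2$ on a set of length $1/2$, so the expected error of a proper rule is at least $(k-n)/4k$. This tends to $1/4$ as $k\to\infty$.
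\end{example}

Proper learnability of function classes is therefore not inherited by subclasses, and cannot be expressed by the finiteness of parameters monotone under inclusion. The example also shows that the first consistent function can be a bad guess for a learnable class, whichever well-ordering is chosen.

\section{Exchanges and error budgets}\label{s:budget}

The sequence $\theta_n$ is non-increasing. Indeed, deleting from an exchange the index $i$ with the least value of $\sum_v\gamma_{i,v}$ does not decrease the gap.

We first pass from points to clusters by the method of \cite{P}, Theorem 8.4.

\begin{lemma}\label{l:cluster}
For each finite $G\subseteq\F$ there is a negligible set $N_G$ with the following property. If $x\notin N_G$ and $\eta>0$, then $x$ lies in a cluster $A$ such that for all $g,g'\in G$ and $z\in A$,
\[g(x)=g'(x)\Rightarrow g(z)=g'(z),\qquad\rho(g(z),g'(z))>\rho(g(x),g'(x))-\eta.\]
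\end{lemma}

\begin{proof}
The Borel sets $\{g=g'\}$ and $\{\rho(g,g')>r\}$, with $g,g'\in G$ and $r$ rational, generate a countable algebra. Let $N_G$ be the union of its negligible members. A suitable finite intersection $A$ of generators containing $x$ has both displayed properties. It belongs to the algebra and is not contained in $N_G$, so it is a cluster.
\end{proof}

Given $\sigma=(x_1,\ldots,x_n)$, write $g\sim_ig'$ if $g(x_j)=g'(x_j)$ for all $j\neq i$. A {\em budget} for a subclass $\G\subseteq\F$ at $\sigma$ is a function $a\colon\G\times[n]\to[0,1]$ such that
\begin{align}
a(g,i)+a(g',i)&\geq\rho(g(x_i),g'(x_i))&&\mbox{whenever }g\sim_ig',\label{eq:b1}\\
\textstyle\sum_{i=1}^na(g,i)&\leq n\theta_n(\F)/2&&\mbox{for all }g\in\G.\label{eq:b2}
\end{align}
One should think of $a(g,i)$ as the error allowed at $x_i$ when the target is $g$ and the other labels are known. Compare the treatment of metric losses in \cite{ADDST}.

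\begin{lemma}\label{l:lp}
Let $G\subseteq\F$ be finite and non-empty, and let $\sigma\in(\Omega\setminus N_G)^n$. Then $G$ has a budget at $\sigma$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the set of two-element subsets $c=\{g,g'\}$ of $G$ with $g\sim_ig'$, and put $\rho_{i,c}=\rho(g(x_i),g'(x_i))$. Let $D$ be the minimum of $\max_g\sum_ia(g,i)$ over all non-negative $a$ satisfying (\ref{eq:b1}). By linear programming duality, $D$ is the maximum of $\sum_i\sum_{c\in\Pi_i}w_{i,c}\rho_{i,c}$ over all non-negative $(w_{i,c})$ and $(p_g)$ with
\[\sum_{g\in G}p_g=1,\qquad\sum_{c\in\Pi_i,\ c\ni g}w_{i,c}\leq p_g\quad(g\in G,\ i\in[n]).\]
This is a bounded polytope with rational vertices, so the maximum is attained at a rational point. Let $M$ be a common denominator of its coordinates.

Let $V$ consist of $Mp_g$ copies of each $g\in G$, so that $\abs V=M$. For each $i$, the constraints allow us to form disjoint pairs in $V$ in such a way that, for every $c=\{g,g'\}\in\Pi_i$, exactly $Mw_{i,c}$ pairs join a copy of $g$ to a copy of $g'$. Let $\tau_i$ transpose each of these pairs and fix the rest of $V$.

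Given $\eta>0$, choose clusters $A_i\ni x_i$ by Lemma \ref{l:cluster}. We obtain an $n$-exchange with gap at least $2D/n-\eta$. Hence $D\leq n\theta_n/2$. Finally, replacing an optimal $a$ by $\min\{a,1\}$ preserves (\ref{eq:b1}), because $\rho\leq1$.
\end{proof}

\section{Learnability under Martin's Axiom}\label{s:ma}

Martin's Axiom is assumed throughout this section. It enters only through the following result (\cite{K}, Chapter II, Theorem 2.21).

\begin{theorem}[Martin--Solovay]\label{th:ms}
For every measure on a standard Borel space, a union of fewer than $\cont$ null sets is null.\qed
\end{theorem}

Given fewer than $\cont$ measurable sets, choose countably many of them whose union has the largest possible measure. By the theorem, the remaining sets add only a null set. Thus universally measurable sets are closed under unions and intersections of fewer than $\cont$ members. Also, in a partition into fewer than $\cont$ measurable sets, countably many pieces cover almost everything.

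Enumerate $\F=\{f_\alpha\colon\alpha<\kappa\}$, where $\kappa=\abs\F\leq\cont$. We begin with a non-empty subclass $\G\subseteq\F$ of cardinality less than $\cont$. Put
\[X=\Omega\setminus\bigcup\{N_G\colon G\subseteq\G\mbox{ finite}\}.\]
The set $X$ is universally measurable, and $\mu(X)=1$ for all $\mu\in\PP$. For a permutation $\pi$ of $[n]$ write $\sigma\pi=(x_{\pi(1)},\ldots,x_{\pi(n)})$.

\begin{lemma}\label{l:select}
One can choose a budget $a_\sigma$ for $\G$ at each $\sigma\in X^n$ so that all functions $\sigma\mapsto a_\sigma(g,i)$ are universally measurable and $a_{\sigma\pi}(g,i)=a_\sigma(g,\pi(i))$ for all $\pi$.
\end{lemma}

\begin{proof}
For a finite $G\subseteq\G$, let $K_G(\sigma)$ consist of the points of $[0,1]^{\G\times[n]}$ whose restriction to $G\times[n]$ is a budget for $G$ at $\sigma$. These compact sets are non-empty by Lemma \ref{l:lp}, and they decrease as $G$ grows. Their intersection $K(\sigma)$, the set of budgets for $\G$, is therefore non-empty and compact.

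Enumerate $\G\times[n]$ as $(k_\xi)_{\xi<\lambda}$, where $\lambda<\cont$. Define $b_\sigma(k_\xi)$ recursively as the least value of $a(k_\xi)$ among those $a\in K(\sigma)$ which agree with $b_\sigma$ at all $k_\eta$, $\eta<\xi$. By compactness such $a$ exist at every stage, and $b_\sigma\in K(\sigma)$.

We show by induction on $\xi$ that $\sigma\mapsto b_\sigma(k_\xi)$ is universally measurable. By compactness again, $b_\sigma(k_\xi)\leq r$ holds if and only if, for all finite $G\subseteq\G$ and finite $I\subseteq\xi$,
\begin{equation}\label{eq:finite}
\exists a\in K_G(\sigma)\colon\quad a(k_\xi)\leq r,\quad a(k_\eta)=b_\sigma(k_\eta)\ \ (\eta\in I).
\end{equation}
Fix $G$ and $I$, and split $\Omega^n$ into finitely many Borel sets on each of which the relations $\sim_i$ on $G$ are constant. On each piece, (\ref{eq:finite}) says that the finite vector formed by the numbers $\rho(g(x_i),g'(x_i))$ and $b_\sigma(k_\eta)$, $\eta\in I$, lies in the projection of a fixed compact set. By the induction hypothesis this condition is universally measurable. There are fewer than $\cont$ pairs $(G,I)$, which completes the induction.

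Now set $a_\sigma(g,i)=\frac1{n!}\sum_\pi b_{\sigma\pi}(g,\pi^{-1}(i))$. Each term is a budget at $\sigma$, and budgets form a convex set. The required symmetry follows by reindexing the sum.
\end{proof}

For a labelled sample $(\sigma,y)$ of size $t$, define a hypothesis $h_{\sigma,y}$ as follows. Suppose that $(\sigma,x)\in X^{t+1}$ and that the set $\G_{\sigma,y}=\{g\in\G\colon g\res\sigma=y\}$ is non-empty. Let $g^*$ be its first member, in the enumeration of $\F$, for which
\[a_{(\sigma,x)}(g^*,t+1)<\inf_{g\in\G_{\sigma,y}}a_{(\sigma,x)}(g,t+1)+\frac1{t+1},\]
and put $h_{\sigma,y}(x)=g^*(x)$. In all other cases put $h_{\sigma,y}(x)=f_0(x)$.

The infimum and the choice of $g^*$ involve fewer than $\cont$ functions, so $(\sigma,y,x)\mapsto h_{\sigma,y}(x)$ is universally measurable. By the symmetry in Lemma \ref{l:select}, the hypothesis does not depend on the order of the examples.

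Let $g\in\G$ and $\sigma\in X^{t+1}$, and let $\sigma^i$ be $\sigma$ with its $i$-th entry removed. The function $g^*$ used to predict at $x_i$ from $(\sigma^i,g\res\sigma^i)$ satisfies $g^*\sim_ig$. By (\ref{eq:b1}), the loss at $x_i$ is at most $a_\sigma(g^*,i)+a_\sigma(g,i)\leq2a_\sigma(g,i)+1/(t+1)$. Now (\ref{eq:b2}) gives
\begin{equation}\label{eq:loo}
\frac1{t+1}\sum_{i=1}^{t+1}\rho\bigl(h_{\sigma^i,\,g\res\sigma^i}(x_i),g(x_i)\bigr)\leq\theta_{t+1}+\frac1{t+1}.
\end{equation}

Next we define a rule $\LL_\G$ on samples of size $2m$. Let $h_t$ be the above hypothesis built from the first $t$ examples. Here and in the next lemma, $s$ and $t$ range over $m,\ldots,2m-1$. The hypothesis $h$ returned by $\LL_\G$ is $h(x)=h_t(x)$, where $t$ is the least index minimizing $\sum_s\rho(h_t(x),h_s(x))$. It is universally measurable jointly in the sample and in $x$, so its error is measurable by Fubini's theorem. For every $y\in Y$,
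\begin{equation}\label{eq:medoid}
\rho(h(x),y)\leq\frac1{m^2}\sum_{s,t}\rho(h_t(x),h_s(x))+\frac1m\sum_s\rho(h_s(x),y)\leq\frac3m\sum_s\rho(h_s(x),y).
\end{equation}

The proof of the next lemma follows \cite{ACSZ}. What matters for us is that the target need not belong to $\G$.

\begin{lemma}\label{l:segment}
Let $f\in\F$, $\mu\in\PP$ and $u>0$. Let $Z$ be the set of all $\sigma\in\Omega^{2m}$ such that $f$ agrees on $\sigma$ with some member of $\G$, and yet
\begin{equation}\label{eq:bad}
d_\mu\bigl(\LL_\G(\sigma,f\res\sigma),f\bigr)>12\,\theta_m+\frac{12(1+u)}m.
\end{equation}
Then $\mu^{\otimes2m}(Z)\leq2e^{-u}$.
\end{lemma}

\begin{proof}
Put $\ell_t=\rho(h_t(x_{t+1}),f(x_{t+1}))$ and $r_t=d_\mu(h_t,f)$. Then $r_t$ is the conditional mean of $\ell_t$ given $x_1,\ldots,x_t$. Since $e^{-z}\leq1-z/2$ on $[0,1]$, the conditional mean of $e^{-\ell_t}$ is at most $e^{-r_t/2}$. Integrating one variable at a time, we get $\E\exp\sum_t(r_t/2-\ell_t)\leq1$. By Markov's inequality, outside an event of probability at most $e^{-u}$,
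\begin{equation}\label{eq:forward}
\sum_tr_t\leq2\sum_t\ell_t+2u.
\end{equation}

Let $S$ be the set of $\sigma\in X^{2m}$ on which $f$ agrees with some member of $\G$. It is universally measurable and invariant under permutations. Fix $\sigma\in S$, put its $2m$ indexed entries in a uniformly random order, and reveal the positions from the last to the first.

Once positions $t+2,\ldots,2m$ are revealed, all $\ell_s$ with $s>t$ are determined, because $h_s$ does not depend on the order of its examples. The entry in position $t+1$ is uniform among the remaining $t+1$ entries. By (\ref{eq:loo}), the conditional mean of $\ell_t$ is at most $\theta_m+1/m$. As $e^z\leq1+2z$ on $[0,1]$, the mean of $\exp\sum_t\ell_t$ over all orders is at most $\exp(2m\theta_m+2)$.

The measure $\mu^{\otimes2m}$ is invariant under permutations, so $\E[\chi_S\exp\sum_t\ell_t]\leq\exp(2m\theta_m+2)$. Consequently, on $S$ and outside an event of probability at most $e^{-u}$,
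\begin{equation}\label{eq:backward}
\sum_t\ell_t\leq2m\theta_m+2+u.
\end{equation}
By (\ref{eq:medoid}), the error of $\LL_\G$ is at most $\frac3m\sum_tr_t$. Thus (\ref{eq:forward}) and (\ref{eq:backward}) together exclude (\ref{eq:bad}). It remains to note that $Z\setminus S$ is null.
\end{proof}

We can now treat the whole class.

\begin{theorem}[Assuming Martin's Axiom]\label{th:upper}
There is a learning rule for $\F$ with the following property. For all $f\in\F$, $\mu\in\PP$, $u>0$ and $n\geq4$, its error on $n$ examples is at most
\[12\,\theta_m+\frac{12(1+u)}m,\qquad m=\lfloor n/4\rfloor,\]
with probability at least $1-4e^{-u}$. In particular, $R_n\leq12\,\theta_m+41/m$.
\end{theorem}

\begin{proof}
Each initial segment $\G_\alpha=\{f_\beta\colon\beta\leq\alpha\}$, $\alpha<\kappa$, has cardinality less than $\cont$. Fix a rule $\LL_{\G_\alpha}$ as above for each of them. The {\em rank} of a labelled sample is the least $\alpha$ for which $f_\alpha$ is consistent with it.

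Given $n\geq4$ examples, divide the first $4m$ into two consecutive halves of size $2m$. Let $\alpha$ be the larger of their ranks. Apply $\LL_{\G_\alpha}$ to the half of smaller rank, or to the first half in case of a tie. If $n<4$ or a rank is undefined, return $f_0$.

Fix $f=f_\zeta$ and $\mu\in\PP$. For $\alpha\leq\zeta$, let $W_\alpha$ be the set of $\sigma\in\Omega^{2m}$ such that $(\sigma,f\res\sigma)$ has rank $\alpha$. These sets are universally measurable and partition $\Omega^{2m}$ into fewer than $\cont$ pieces. So there is a countable set $J$ such that the $W_\alpha$, $\alpha\in J$, cover almost all of $\Omega^{2m}$. On each product $W_\alpha\times W_\beta$ our rule applies one fixed rule to one fixed half. Hence the error (\ref{eq:error}) is measurable.

Let $Z_\alpha$ be the set from Lemma \ref{l:segment} for the class $\G_\alpha$. The half to which $\LL_{\G_\alpha}$ is applied has rank at most $\alpha$, so $f$ agrees on it with a member of $\G_\alpha$. The other half lies in $W_\alpha$. Therefore, up to a null set, the stated bound can fail only if the pair of halves lies in
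\[\bigcup_{\alpha\in J}\bigl((W_\alpha\times Z_\alpha)\cup(Z_\alpha\times W_\alpha)\bigr).\]
The measure of this set is at most $2\sum_{\alpha\in J}\mu^{\otimes2m}(W_\alpha)\cdot2e^{-u}=4e^{-u}$.

Finally, $\int_0^\infty\min\{1,4e^{-u}\}\,du=1+\log4$ and $12(2+\log4)<41$, which gives the bound on $R_n$.
\end{proof}

\begin{remark}\label{r:zfc}
If $\abs\F\leq\aleph_1$, all the segments $\G_\alpha$ are countable, and the theorem holds in ZFC.
\end{remark}

\section{Finiteness of the exchange dimension as a necessary condition}\label{s:necessary}

The lower bound is a two-point argument and needs no additional axioms.

\begin{theorem}\label{th:lower}
For every $n\geq1$ one has $R_n\geq\theta_{n+1}/2e$.
\end{theorem}

\begin{proof}
Take an $(n+1)$-exchange. Choose $\mu_i\in\PP$ with $\mu_i(A_i)=1$, and let $\mu\in\PP$ be the average of these $n+1$ measures. The sets $B_i=(\bigcup_{j\neq i}A_j)^n$ satisfy
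\[\mu^{\otimes n}(B_i)\geq\Bigl(\frac n{n+1}\Bigr)^n\geq\frac1e.\]
Let $\LL$ be a learning rule. For $\sigma\in\Omega^n$ put $h_v=\LL(\sigma,f_v\res\sigma)$. If $\sigma\in B_i$, then $h_{\tau_iv}=h_v$ by (\ref{eq:exchange}), and the triangle inequality gives
\[d_{\mu_i}(h_v,f_v)+d_{\mu_i}(h_{\tau_iv},f_{\tau_iv})\geq\gamma_{i,v}.\]
Sum over $v$, using that $\tau_i$ is a permutation, and average over $i$. For every $\sigma$ we obtain
\[\frac1{\abs V}\sum_vd_\mu(h_v,f_v)\geq\frac1{2(n+1)\abs V}\sum_i\chi_{B_i}(\sigma)\sum_v\gamma_{i,v}.\]
Integration in $\sigma$ shows that for some $v$ the expected error with target $f_v$ is at least the gap divided by $2e$.
\end{proof}

\section{DS dimension modulo countable sets}

In this section $\rho$ is the zero-one loss and $\PP=P_{na}(\Omega)$. Let $W\subseteq Y^n$ be finite and non-empty. An {\em edge in direction $i$} is an equivalence class of $W$ under agreement outside the $i$-th coordinate. Edges in different directions are counted separately. The set $W$ is a {\em pseudo-cube} if all its edges have at least two elements. The {\em DS dimension} of $W$ is the largest number of coordinates on which the projection of $W$ contains a pseudo-cube.

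\begin{theorem}[Pabbaraju \cite{Pab}, Theorem 1]\label{th:pab}
If $W$ has DS dimension at most $d$, then $\sum_E(\abs E-1)\leq d\abs W$, the sum being taken over all edges $E$.\qed
\end{theorem}

\begin{lemma}\label{l:ds}
Let $d=\DS(\F\modd\omega_1)$. If $d=\infty$, then $\theta_n=1$ for all $n$. Otherwise $\theta_n\leq2d/n$ for all $n$, and $\theta_n\geq(d-1)/n$ for $n\geq d$.
\end{lemma}

\begin{proof}
Let $A_1,\ldots,A_k$ and $G$ be as in the definition of $\DS(\F\modd\omega_1)$. Shrink each $A_i$ to a cluster on which any two members of $G$ agree everywhere or nowhere. Keep one member of $G$ for each restriction to $\bigcup_iA_i$. The classes of functions agreeing on all $A_j$, $j\neq i$, have at least two elements; let $\tau_i$ permute each class cyclically. This is a $k$-exchange of gap one, which settles the case $d=\infty$.

For $n\geq k$, replace $\tau_1$ by the identity and append $n-k$ copies of $A_1$, also with identity permutations. The gap becomes $(k-1)/n$. Taking $k=d$ gives the lower bound, which is trivial if $d=0$.

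For the upper bound we may assume $n>d$. Take any $n$-exchange, put $G=\{f_v\colon v\in V\}$, and pick $x_i\in A_i\setminus N_G$. Let $W$ be the set of restrictions of members of $G$ to $(x_1,\ldots,x_n)$. By Lemma \ref{l:cluster} with $\eta=1/2$, the DS dimension of $W$ is at most $d$.

By Theorem \ref{th:pab}, every non-empty $U\subseteq W$ meets at least $(n-d)\abs U$ edges of $W$. Hall's theorem therefore assigns to each $w\in W$ some $n-d$ of the edges containing it, with no edge assigned twice. If $\gamma_{i,v}=1$, then $f_v$ and $f_{\tau_iv}$ restrict to different elements of one edge in direction $i$. At least one of the two elements is not assigned that edge. Hence $\sum_{i,v}\gamma_{i,v}\leq2d\abs V$.
\end{proof}

\section{Polynomials modulo one}

The inequality $\non<\cov$ is known to imply forms of Fubini's theorem for functions which are not jointly measurable; see \cite{Fr,Sh,CL} for this circle of ideas. We include a proof of the form we need.

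\begin{lemma}[Assuming $\non<\cov$]\label{l:fubini}
Let $(X,\mu)$ and $(Z,\nu)$ be non-atomic standard Borel probability spaces, and let $M<\infty$. Suppose that Borel functions $u_x\colon Z\to[0,M]$ and $v_z\colon X\to[0,M]$ satisfy $u_x(z)\leq v_z(x)$ for all $x\in X$, $z\in Z$. Then
\[\inf_x\int u_x\,d\nu\leq\sup_z\int v_z\,d\mu.\]
\end{lemma}

\begin{proof}
Otherwise choose $b$ strictly below the left side and strictly above the right side. The countable powers of $X$ and $Z$ are isomorphic to the Lebesgue interval. Take a non-null set $W\subseteq X^{\mathbb N}$ of cardinality $\non$. For $w\in W$ put
\[U_w=\limsup_{k\to\infty}\frac1k\sum_{i=1}^ku_{w_i}.\]
Fatou's lemma for bounded functions gives $\int U_w\,d\nu>b$. So the set $\{U_w>b\}$ has positive measure, and almost every sequence in $Z$ visits it. Since $\abs W<\cov$, a single sequence $(z_j)$ visits all these sets.

By the strong law of large numbers, almost every $w\in X^{\mathbb N}$ satisfies $\lim_k\frac1k\sum_{i\leq k}v_{z_j}(w_i)<b$ for all $j$. Some such $w$ lies in $W$. Then $U_w(z_j)<b$ for all $j$, a contradiction.
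\end{proof}

\begin{theorem}[Assuming $\non<\cov$]\label{th:nopoly}
For every $n\geq1$ and every map $\LL$ from labelled samples of size $n$ to hypotheses, there is $f\in\F_{\rm pol}$ such that the set
\[\Bigl\{\sigma\in[0,1]^n\colon\int_0^1\abs{\LL(\sigma,f\res\sigma)(x)-f(x)}\,dx<0.1\Bigr\}\]
has inner Lebesgue measure less than $0.9$.
\end{theorem}

\begin{proof}
Suppose not. Then for each polynomial $p$ there is a Borel set $T_p\subseteq[0,1]^n$ of measure at least $0.9$ on which the error for the target $\{p\}$ is less than $0.1$. We will compare pairs of polynomials whose difference vanishes on the sample.

Identify the polynomials of degree at most $n$ with ${\mathbb R}^{n+1}$. Let $Q$ be the set of those of degree $n$ with $n$ distinct roots in $[0,1]$. Put
\[q_{t,\sigma}(x)=t\prod_{i=1}^n(x-x_i),\qquad\Delta(q)=\int_0^1{\mathrm{dist}}(q(x),{\mathbb Z})\,dx.\]
For fixed $\sigma$, the image of Lebesgue measure under $q_{1,\sigma}$ has a density. The function ${\mathrm{dist}}(\cdot,{\mathbb Z})$ has an absolutely convergent Fourier series with constant term $1/4$. By the Riemann--Lebesgue lemma, $\Delta(q_{t,\sigma})\to1/4$ as $t\to\infty$. Choose $t_0>0$ so large that $\Delta(q_{t,\sigma})>0.2$ with probability greater than $0.9$ when $(t,\sigma)$ is uniform on $[t_0,2t_0]\times[0,1]^n$.

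The partial derivatives of the map $(t,\sigma)\mapsto q_{t,\sigma}$ are $\prod_j(x-x_j)$ and $-t\prod_{j\neq i}(x-x_j)$, $i\in[n]$. They are linearly independent when the $x_i$ are distinct. So the law of $q_{t,\sigma}$ has a Borel density $\phi_0$ on ${\mathbb R}^{n+1}$, which we may take to vanish outside a bounded subset of $Q$. For $M$ large enough, the function
\[\phi=\min\{\phi_0,M\}\cdot\chi_{\{\Delta>0.2\}}\]
has integral at least $0.9$.

For $q\in Q$, let $s_p(q)$ be the proportion of the $n!$ orderings of the roots of $q$ which lie in $T_p$. Put $s_p=0$ outside $Q$. This function is Borel. By the symmetry of Lebesgue measure on $[0,1]^n$, the integral $\int s_p\phi_0$ equals the measure of $T_p$. Since $\phi\leq\phi_0$, it follows that
\begin{equation}\label{eq:masses}
\int(1-s_p)\phi\leq0.1,\qquad\int s_p\phi\geq0.8\qquad\mbox{for all }p.
\end{equation}

Suppose that $q=p'-p$ and $\phi(q)>0$. If $\sigma$ lists the roots of $q$, then $\{p\}$ and $\{p'\}$ label $\sigma$ in the same way. Their $L^1$ distance is at least $\Delta(q)>0.2$, so $\sigma$ cannot lie in both $T_p$ and $T_{p'}$. Thus $s_p(q)+s_{p'}(q)\leq1$. In other words, the functions
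\[u_p(p')=\phi(p'-p)\,s_p(p'-p),\qquad v_{p'}(p)=\phi(p'-p)\bigl(1-s_{p'}(p'-p)\bigr)\]
satisfy $u_p(p')\leq v_{p'}(p)$ for all $p,p'\in{\mathbb R}^{n+1}$.

Choose large cubes $X,Z\subseteq{\mathbb R}^{n+1}$ such that $X+\{\phi>0\}\subseteq Z$ and ${\mathrm{vol}}\,Z\leq2\,{\mathrm{vol}}\,X$. By (\ref{eq:masses}), for each $p\in X$ the mean of $u_p$ over $Z$ is at least $0.4/{\mathrm{vol}}\,X$. For each $p'\in Z$ the mean of $v_{p'}$ over $X$ is at most $0.1/{\mathrm{vol}}\,X$. This contradicts Lemma \ref{l:fubini}.
\end{proof}

\section{Cores of finite VC dimension}

Pestov showed that $\VC(\CC\modd\omega_1)$ is the ordinary VC dimension of $\CC$ on the space of ultrafilters containing no countable set (\cite{P}, Theorem 5.1). We obtain a core by mapping the domain into this space, in the manner of the lifting theorem of von Neumann and Stone \cite{vNS}.

\begin{theorem}\label{th:lifting}
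Let $\CC$ be a class of Borel subsets of $\Omega$. Every core of $\CC$ has VC dimension at least $\VC(\CC\modd\omega_1)$. Under Martin's Axiom, some core consisting of universally measurable sets attains this value.
\end{theorem}

\begin{proof}
Suppose that $2^n$ members of $\CC$ shatter uncountable sets $A_1,\ldots,A_n$. Enlarging each $A_i$ to an atom of the algebra generated by these members, we may assume it is Borel. Then it carries a non-atomic measure, so it is not covered by $2^n$ universal null sets. Hence any core shatters a set formed by choosing one suitable point in each $A_i$.

Now assume Martin's Axiom, and write $\CC=\{C_\alpha\colon\alpha<\kappa\}$ with $\kappa\leq\cont$. Let $M_\alpha$ be the union of all countable members of the algebra generated by the sets $C_\beta$, $\beta\leq\alpha$. Its cardinality is less than $\cont$, so it is universal null by Theorem \ref{th:ms}.

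Fix $x\in\Omega$. For each $\alpha$ with $x\notin M_\alpha$, take whichever of $C_\alpha$ and its complement contains $x$. Any finite intersection of these sets is uncountable: otherwise it would be contained in $M_\alpha$ for the largest index $\alpha$ involved, and it contains $x$. So these sets, together with all co-countable sets, lie in an ultrafilter $\xi_x$. Put
\[H_\alpha=\{x\in\Omega\colon C_\alpha\in\xi_x\}.\]
Then $H_\alpha\bigtriangleup C_\alpha\subseteq M_\alpha$. Thus the sets $H_\alpha$ are universally measurable and form a core.

Suppose this core shatters $x_1,\ldots,x_n$. For each $J\subseteq[n]$ choose $\alpha(J)$ so that $x_i\in H_{\alpha(J)}$ exactly when $i\in J$. The set
\[A_i=\bigcap_{J\ni i}C_{\alpha(J)}\setminus\bigcup_{J\not\ni i}C_{\alpha(J)}\]
belongs to $\xi_{x_i}$, and so is uncountable. The concepts $C_{\alpha(J)}$ shatter $A_1,\ldots,A_n$, whence $n\leq\VC(\CC\modd\omega_1)$.
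\end{proof}

\begin{example}\label{ex:segments}
For $k\geq1$ let $I_k$ be the unit cube of dimension $2^k$, with coordinates indexed by the subsets of $[k]$. A {\em $J$-segment} in $I_k$ is obtained by fixing all coordinates except the one indexed by $J$. Let $\Omega$ be the disjoint union of the spaces $I_k\times[k]$. Let $\CC_{\rm seg}$ consist of all sets $\ell\times J$, where $k\geq1$, $J\subseteq[k]$ and $\ell$ is a $J$-segment in $I_k$. The empty set is among them.

Two positive examples with different projections to the cube determine $k$, $\ell$ and $J$, and hence the target. Let the rule return the concept so determined, and $\emptyset$ if there is none. This is a proper Borel rule. Under a non-atomic measure all sample points almost surely have different projections, because the fibres are finite. An error above $\e$ therefore requires a target of measure greater than $\e$ and at most one positive example. This has probability at most $n(1-\e)^{n-1}$, so the rule is PAC under $P_{na}(\Omega)$.
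\end{example}

The next proof uses the counting argument from Kuratowski's characterization of the alephs \cite{Ku}.

\begin{theorem}\label{th:nocore}
Suppose there is a Sierpi\'nski set $S$ of cardinality $\aleph_\omega$. Let $\HH$ be a class such that for each $C\in\CC_{\rm seg}$ and each non-atomic $\mu$ some $H\in\HH$ satisfies $\mu(C\bigtriangleup H)=0$. Then $\VC(\HH)=\infty$.
\end{theorem}

\begin{proof}
Fix $k$. For each $J$-segment $\ell$ in $I_k$, choose $H_\ell\in\HH$ equal to $\ell\times J$ almost everywhere for the uniform measure on $\ell\times[k]$. There is a Lebesgue null set $Z_\ell\subseteq[0,1]$ such that
\begin{equation}\label{eq:trace}
H_\ell\cap(\{s\}\times[k])=\{s\}\times J\qquad\mbox{whenever }s\in\ell\mbox{ and }s_J\notin Z_\ell.
\end{equation}

Number the coordinates $1,\ldots,K$, where $K=2^k$, and choose sets $S_j\subseteq S$ of cardinality $\aleph_j$. We select $s_K,s_{K-1},\ldots,s_1$ in this order, with $s_j\in S_j$. At step $j$, consider the segments in direction $j$ whose coordinates with index $i<j$ lie in $S_i$ and whose coordinates with index $i>j$ equal $s_i$. There are at most $\aleph_{j-1}$ such segments $\ell$, and each $Z_\ell$ meets $S$ in a countable set. So we can choose $s_j\in S_j$ outside all these sets $Z_\ell$.

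Each of the $K$ segments through $s=(s_1,\ldots,s_K)$ was considered at the corresponding step. By (\ref{eq:trace}), $\HH$ shatters $\{s\}\times[k]$. As $k$ was arbitrary, we are done.
\end{proof}

\begin{remark}
One may ask for a core made of Borel sets, so that the differences $C\bigtriangleup H$ are countable. Under the Continuum Hypothesis, the proof of Theorem \ref{th:lifting} gives such a core. If $\cont>\aleph_\omega$, the last proof with $S=[0,1]$ shows that $\CC_{\rm seg}$ has no Borel core of finite VC dimension, whether or not Martin's Axiom holds.
\end{remark}

\section{Proofs of the three theorems from the Introduction}

\subsection{Key to the proof of Theorem \ref{th:main}}

Since $\theta_n$ is non-increasing, condition (2) means that $\theta_n\to0$. The estimate (\ref{eq:rate}) is given by Theorems \ref{th:lower} and \ref{th:upper}.

\noindent
(1)$\Rightarrow$(4): a PAC rule for $\F$ is a PAC rule for each subclass.

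\noindent
(4)$\Rightarrow$(2): if (2) fails at scale $\e$, choose an $n$-exchange of gap greater than $\e$ for every $n$. The functions involved form a countable subclass, which is not learnable by Theorem \ref{th:lower}.

\noindent
(2)$\Rightarrow$(1): Theorem \ref{th:upper}. Martin's Axiom is used only here and in the upper estimates.

\noindent
(2)$\Rightarrow$(3): for a countable $\F'\subseteq\F$, let $N$ be the union of the sets $N_G$ over all finite $G\subseteq\F'$. It is countable. Let $\PP'$ be the family of all measures vanishing on $N$. Given an $n$-exchange in $\F'$ relative to $\PP'$, pick a point outside $N$ in each of its clusters. Lemma \ref{l:cluster} replaces these points by uncountable Borel sets with an arbitrarily small loss in the gap. Hence the gap is at most $\theta_n(\F)$. By Theorem \ref{th:upper} and Remark \ref{r:zfc}, $\F'$ is learnable under $\PP'$.

\noindent
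(3)$\Rightarrow$(4): non-atomic measures vanish on countable sets.

For the zero-one loss, (2)$\iff$(5) is Lemma \ref{l:ds}. Inserting the bounds of that lemma into Theorems \ref{th:upper} and \ref{th:lower} gives the remaining assertions.\qed

\subsection{Key to the proof of Theorem \ref{th:poly}}

The functions $\{p\}$ and $\{q\}$ agree at $x$ exactly when $p(x)-q(x)$ is an integer. So distinct members of $\F_{\rm pol}$ agree on a finite set. By (\ref{eq:exchange}), $\theta_n=0$ for $n\geq2$, and Theorem \ref{th:main} gives learnability under Martin's Axiom. The opposite conclusion under $\non<\cov$ is Theorem \ref{th:nopoly}.

The class $\CC$ of graphs, in the domain $[0,1]^2$, has a Borel parametrization by the coefficients of polynomials. Its members are uncountable and have pairwise finite intersections, so $\VC(\CC\modd\omega_1)=1$. Suppose it has a proper PAC rule under non-atomic measures. For $f\in\F_{\rm pol}$, let $\mu_f$ be the image of Lebesgue measure under $x\mapsto(x,f(x))$. This measure is non-atomic, and every other member of $\CC$ is at $\mu_f$-distance one from the graph of $f$. So, given the positive examples $(x_i,f(x_i))$, the rule recovers $f$ exactly with probability tending to one, uniformly in $f$. This contradicts Theorem \ref{th:nopoly}.\qed

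\subsection{Key to the proof of Theorem \ref{th:core}}

The value of the least dimension of a core is given by Theorem \ref{th:lifting}. Under Martin's Axiom, finiteness of this value is equivalent to learnability, by Theorem 1.1 of \cite{P} for proper rules and by our Theorem \ref{th:main} for arbitrary ones. The negative part is Example \ref{ex:segments} together with Theorem \ref{th:nocore}.\qed

\section{Conclusion and Open Problems}

Under Martin's Axiom, the learnability of a function class under non-atomic measures is decided by finite configurations of functions on uncountable clusters, and so is its rate of learning. The estimate (\ref{eq:rate}) holds for every family of measures closed under mixing and conditioning. For the family of all measures, it extends to improper learning with bounded metric losses the result of \cite{P2} that Martin's Axiom can replace measurability conditions on the class.

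Some axiom beyond ZFC is needed in Theorem \ref{th:main}, even for a class as concrete as $\F_{\rm pol}$. Our proof uses only the conclusion of Theorem \ref{th:ms}. Is the validity of the criterion equivalent to a natural statement about null sets?

The hypotheses returned by our rule are universally measurable, and they are Borel under the Continuum Hypothesis. We do not know whether Borel hypotheses suffice under Martin's Axiom alone.

Finally, our counterexample to the core conjecture requires the continuum to exceed $\aleph_\omega$. Can a learnable class of Borel sets fail to have a core of finite VC dimension when $\cont=\aleph_2$?

\end{document}
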